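# Learning Complementary Policies for Human-AI Teams: The Router Is a Second-Order Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much observational data is needed to match the best human-AI team. Gao, Saar-Tsechansky and De-Arteaga (2023) jointly learn an AI policy and a router, and their regret bound charges the complexity of both at rate $n^{-1/2}$. We show that when consulting the human has a positive cost, the router can be removed from the leading term. Its contribution falls to at most order $(\log n)/n$, uniformly over distributions, with no margin condition and under the same product-rate condition on the fitted models. The method gives a fraction of the deferred cases, which may tend to zero, to a doubly robust stand-in for the human. We determine the minimax regret for every pair of policy and router classes satisfying mild nondegeneracy conditions, up to a factor depending only on the number of treatments. We also prove that no learner confined to the original classes attains the faster rate.

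## 1. Introduction

An organization that divides decisions between its staff and an algorithm must learn two things from its records: what the algorithm should do, and which cases it should hand over. Gao et al. (2023) formalize this task for data in which only the outcome of the chosen action is recorded. They select an AI policy from a class $\Pi$ and a router from a class $\Phi$ by maximizing a doubly robust estimate of the team's reward. Their main theorem bounds the regret by

$$O_p\Big(\big(\kappa(\Pi)+\kappa(\Phi)\big)\sqrt{V^*/n}\Big),\tag{1}$$

where $\kappa$ is an entropy integral and $V^*$ is a second moment of the scores. In this bound, learning when to defer is as expensive as learning what to do.

**We show that the router need not contribute to the leading term of the regret.** Consider a lender whose loan officers review some applications at a cost $c$ each. The router is hard to learn on applicants for whom a review is almost exactly worth its cost. Suppose that a fraction $\alpha$ of the reviews could be done equally well by an automated stand-in. The lender would save $\alpha c$ per deferred case. This saving is linear in the deferral rate, while the router's estimation error grows roughly as the square root of that rate. The saving therefore pays for all but a second-order part of the error.

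The difficulty is to obtain such a stand-in. Imitating a fitted model of the officers loses an amount of the order of that model's error, and so does acting greedily on a fitted reward model. These errors can be far larger than $n^{-1/2}$. We combine the two models into a stand-in that loses only the product of their errors.

Our contributions are as follows. Here $d\asymp\kappa(\Phi)^2$ and $d_\Pi\asymp\kappa(\Pi)^2$ are the dimensions of the two classes, and $N$ is the sample size adjusted for overlap.

- We reduce the router's term in (1) from $\sqrt{d/N}$ to at most order $d\log N/(N\alpha c)$ (Theorem 1 and Corollary 1). The remaining first-order term is the one that arises in learning an AI policy alone. Without a stand-in or a cost, the theorem still sharpens (1) when the best team rarely defers.
- With a reward model accurate to $n^{-1/4}$, we obtain root-$n$ regret against all measurable routers (Theorem 2).
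- We prove matching lower bounds, which determine the minimax regret as a function of the classes, the cost, the overlap and both model errors (Theorem 3).
- We show that leaving the class $\Phi\times\Pi$ is necessary, and that our dependence on $\alpha$ is optimal up to a logarithm (Theorem 4).

## 2. Background

Section 2.1 reviews the closest results and credits the ideas we use. Section 2.2 gives the notation and assumptions.

### 2.1 Deferral Collaboration

Deferral was first studied for classification (Madras et al. 2018, Wilder et al. 2020). The bound (1) carries the policy learning analysis of Athey and Wager (2021) and Zhou et al. (2023) over to teams. Gao and Yin (2023) and Ghoummaid and Shalit (2024) study deferral under hidden confounding, which we do not consider.

Several results sharpen root-$n$ policy learning in other ways. Jin et al. (2022) need overlap only for the optimal policy, but retain the complexity of the whole class at first order. Luedtke and Chambaz (2020) obtain regret $o_p(n^{-1/2})$ at a fixed distribution, a guarantee that is not uniform without a margin condition. Bibaut et al. (2026) treat entropy-regularized regret over large convex classes, with a remainder involving the distance to the optimal policy.

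The closest idea is due to Bousquet and Zhivotovskiy (2021), and was brought to policy learning by Sawarni et al. (2025): a small known advantage over the benchmark can act as a margin. In their models, abstaining earns the value of a random guess plus a bonus, and the benchmark cannot abstain. Here the benchmark can defer, the human's performance is unknown, and deferral carries a cost. The advantage has to be constructed from estimated models.

We also build on known techniques. Lemma 1 adapts the one-step analysis of optimistic mirror descent (Rakhlin and Sridharan 2013). Lemma 2 is a variant of the shallow packing lemma (Dutta et al. 2016, Mustafa 2016). Lemma 3 uses localization and offset processes (Giné and Koltchinskii 2006, Liang et al. 2015, Zhivotovskiy and Hanneke 2016). Theorem 2 uses a plug-in comparison in the manner of Audibert and Tsybakov (2007). Our minimax model follows Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), and the lower bound on the product of errors uses the mixture method of Robins et al. (2009).

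### 2.2 Background on Policy Learning from Observational Data

We observe $n$ independent copies of $(X,T,Y)$, with treatment $T\in\{0,\dots,m-1\}$ and reward $Y=Y(T)$. All potential outcomes lie in $[0,1]$. A human chooses $T$ with probabilities $\pi_0(t|X)$. Write $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\mu_H=\sum_t\pi_0(t|\cdot)\mu_t$.

**Assumption 1 (Unconfoundedness).** $Y(t)$ is independent of $T$ given $X$, for every $t$.

A reward model $f_t(x)\in[0,1]$ and a behavior model $\hat\pi_0(\cdot|x)$ in the simplex $\Delta^m$ are fitted on a separate sample. We condition on them throughout.

**Assumption 2 (Bounded Weights).** For all $t$ and $x$, $1/\hat\pi_0(t|x)\le V$ and $\pi_0(t|x)/\hat\pi_0(t|x)^2\le V$.

This takes the place of overlap and bounded scores. If $\hat\pi_0\ge\eta$, it holds with $V=\eta^{-2}$, and if also $\pi_0\le2\hat\pi_0$, it holds with $V=2/\eta$. We set $N=n/V$.

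With $\|\cdot\|$ denoting the $L_2$ norm under the law of $X$, define

$$\varepsilon_{f,t}=\|f_t-\mu_t\|,\qquad \varepsilon_{0,t}=\Big\|\frac{\pi_0(t|\cdot)}{\hat\pi_0(t|\cdot)}-1\Big\|,\qquad \mathcal E=\sum_t\varepsilon_{f,t}\,\varepsilon_{0,t}.$$

For fixed $V$, the consistency assumption of Gao et al. (2023) says that $\mathcal E=o(n^{-1/2})$. The doubly robust scores and their biases are

$$\Gamma_t=f_t(X)+\frac{\mathbb 1\{T=t\}}{\hat\pi_0(t|X)}\big(Y-f_t(X)\big),\qquad \mathbb E[\Gamma_t|X]-\mu_t=\Big(\frac{\pi_0(t|X)}{\hat\pi_0(t|X)}-1\Big)(\mu_t-f_t).\tag{2}$$

For a possibly randomized policy $q$, put $\Gamma_q=\sum_tq(t|X)\Gamma_t$, and define $\mu_q$ and $f_q$ likewise. We write $P$ and $P_n$ for population and sample means. The constant $K$ may change from line to line. It depends only on $m$, as do the constants in $\lesssim$ and $\asymp$.

## 3. Learning Complementary Policies with a Stand-In

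We state the problem in Section 3.1, develop the method in Section 3.2, and bound its regret in Section 3.3. All proofs are in the Appendix.

### 3.1 Problem Statement

A router $\phi:\mathcal X\to\{0,1\}$ sends a case to the human when $\phi(x)=1$, at a known cost $C(x)\in[0,1]$. Otherwise the AI assigns the treatment $\pi(x)$. The team's reward is

$$\theta(\phi,\pi)=\mathbb E\big[\phi\,(\mu_H-C)+(1-\phi)\mu_\pi\big].$$

We take $\Phi$ and $\Pi$ to be deterministic classes, the natural setting for the Hamming entropy in (1). Each has at least two members and, for measurability, is countable.

A *system* is any randomized rule that, given $x$, assigns a treatment or calls the human.

**Definition 1 (Regret).** The regret $R$ of a system is $\sup_{\phi\in\Phi,\pi\in\Pi}\theta(\phi,\pi)$ minus the system's expected reward net of costs.

The benchmark is the same as in (1). The learned system is allowed to lie outside $\Phi\times\Pi$, and we will track how far outside it lies.

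### 3.2 Developing the Method

**A Doubly Robust Stand-In:** For a vector $a$ of $m$ positive rational step sizes, let

$$q_a(\cdot|x)=\arg\max_{q\in\Delta^m}\ \sum_t\Big(q_tf_t(x)-\frac{(q_t-\hat\pi_0(t|x))^2}{2a_t}\Big).$$

This policy starts from the fitted human and moves toward the treatments favored by the reward model.

**Lemma 1 (Doubly Robust Stand-In).** $\ \inf_a\mathbb E(\mu_H-\mu_{q_a})_+\le\mathcal E$.

The positive part is inside the expectation, so the guarantee holds on every subpopulation a router might select.

**Joint Optimization:** Fix $\alpha,\lambda\in[0,1]$. The system $(\phi,\pi,a)$ acts like the team $(\phi,\pi)$, except that each deferred case goes to $q_a$ with probability $\alpha$. Its reward is

$$\theta_\alpha(\phi,\pi,a)=\theta(\phi,\pi)+\alpha\,\mathbb E\big[\phi\,(C+\mu_{q_a}-\mu_H)\big].\tag{3}$$

We choose $(\hat\phi,\hat\pi,\hat a)$ to maximize, within $1/n$, the objective

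$$\hat\theta_{\alpha,\lambda}(\phi,\pi,a)=P_n\Big[(1-\phi)\Gamma_\pi+\phi\big((1-\alpha)(Y-C)+\alpha\Gamma_{q_a}-\lambda\big)\Big].\tag{4}$$

At $\alpha=\lambda=0$ this is the HAI-DR objective of Gao et al. (2023). Computing it requires no knowledge of $V$ or of the model errors.

### 3.3 Regret Guarantees

Let $d$ be the VC dimension of $\Phi$. Let $d_\Pi$ be the largest, over $t$, of the VC dimensions of the classes $\{\mathbb 1\{\pi=t\}:\pi\in\Pi\}$. Both are finite unless stated otherwise. Haussler's covering bound and a volume bound on a shattered cube give $\kappa(\Phi)\asymp\sqrt d$ and $\kappa(\Pi)\asymp\sqrt{d_\Pi}$.

The exact rate depends on a finer quantity, which counts the ways of deferring only a few cases.

**Definition 2.** Let $G(k,M)$ be the maximum, over $A\subseteq\mathcal X$ with $|A|\le M$, of the number of distinct sets $\{x\in A:\phi(x)=1\}$, $\phi\in\Phi$, that have at most $k$ elements. Put $g(M)=\log_2G(d,\max\{M,d\})$.

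The function $g$ is nondecreasing, and $d\le g(M)\le d\log_2(eM/d)$ for $M\ge d$. Both orders occur: the first for unions of $d$ fixed segments, and the second for the class of all sets of at most $d$ points.

**Definition 3 (Router Rate).** With division by zero read as $+\infty$, let

$$\rho_v(\lambda)=\min\Big\{\sqrt{\frac{d+v}{N}},\ \frac{g(N\lambda^2)+v}{N\lambda}\Big\},\qquad \rho=\rho_0.$$

Put $W_{\pi,a}=(1-\alpha)(Y-C)+\alpha\Gamma_{q_a}-\lambda-\Gamma_\pi$, so that (4) equals $P_n\Gamma_\pi+P_n\phi W_{\pi,a}$. The error in the first part is

$$\Delta_n=\sup_{\pi,\pi'\in\Pi}(P_n-P)(\Gamma_\pi-\Gamma_{\pi'}).$$

This is the uniform deviation from AI-only policy learning, and $\mathbb E\Delta_n\le K\sqrt{d_\Pi/N}$. The next two lemmas control the second part.

**Lemma 2 (Routers That Rarely Defer).** For every probability measure $Q$ and all $r,\epsilon\in(0,1]$, the set $\{\phi\in\Phi:Q\phi\le r\}$ contains an $\epsilon r$-cover of itself in $L_1(Q)$ whose log-cardinality is at most $K\big(g(d/r)+d\log(1/\epsilon)\big)$.

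**Lemma 3 (Offset Deviation).** Let $\delta\in(0,1)$ and $v=d_\Pi+\log(1/\delta)$, and suppose $d+v\le N$. With probability at least $1-\delta$, for all $\phi,\pi,a$,

$$|(P_n-P)\phi W_{\pi,a}|\le\lambda P\phi+K\rho_v(\lambda).$$

Combining Lemmas 1 and 3 gives our main bound.

**Theorem 1 (Regret Convergence).** Let Assumptions 1 and 2 hold. Fix $\alpha,\lambda\in[0,1]$ and $\delta\in(0,1)$, and let $v=d_\Pi+\log(1/\delta)$. With probability at least $1-\delta$, every $(\phi,\pi)\in\Phi\times\Pi$ satisfies

$$\theta(\phi,\pi)-\theta_\alpha(\hat\phi,\hat\pi,\hat a)\le\Delta_n+K\rho_v(\lambda)+\mathbb E\big[\phi\,(2\lambda-\alpha C)\big]+3\mathcal E.$$

Taking $\alpha=\lambda=0$ gives a finite-sample form of (1), with $V$ in place of $V^*$. Other choices do better.

**Corollary 1.**

(a) If $C\ge c$ and $\lambda=\alpha c/2$, then with probability at least $1-\delta$,

$$R\le\Delta_n+K\min\Big\{\sqrt{\frac{d+v}N},\ \frac{g(N\alpha^2c^2)+v}{N\alpha c}\Big\}+3\mathcal E.$$

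Moreover, $\mathbb ER\le K\big(\sqrt{d_\Pi/N}+\rho(\alpha c)\big)+3\mathcal E$.

(b) Let $\alpha=0$, with any cost function. Suppose some optimal team defers at most a fraction $b\in(0,1]$ of cases. Put $h=d\log(e/b)+v$ and $\lambda=\min\{1,\sqrt{h/(Nb)}\}$. With probability at least $1-\delta$,

$$R\le\Delta_n+K\big(\sqrt{bh/N}+h/N\big)+3\mathcal E.$$

Fix the classes, $V$ and $c>0$. The router's term in (a) is then $O(\log n/n)$ for fixed $\alpha>0$. It is $o(n^{-1/2})$ whenever $\alpha\sqrt n\to\infty$, so the stand-in's share may vanish. The coefficient of $\Delta_n$ is one, so any variance-sensitive bound on the AI-only deviation carries over to the team.

A good reward model removes the need to restrict the router at all. Let $t^f(x)$ maximize $f_t(x)$. For $\pi\in\Pi$, let $\pi^\dagger(x)=\pi(x)$ if $f_{t^f}(x)-f_\pi(x)\le c/2$, and $\pi^\dagger(x)=t^f(x)$ otherwise.

**Theorem 2 (Unrestricted Routers).** Let Assumptions 1 and 2 hold and $C\ge c>0$. Deploy the policy $\pi^\dagger$ that maximizes $P_n\Gamma_{\pi^\dagger}$ over $\pi\in\Pi$. Its regret against the best team formed from $\Pi$ and any measurable router satisfies

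$$\mathbb ER\le K\sqrt{d_\Pi/N}+\frac2c\sum_t\varepsilon_{f,t}^2+2\mathcal E.$$

When both models converge at rate $n^{-1/4}$, this is $O(n^{-1/2})$ even if $\kappa(\Phi)=\infty$.

## 4. The best learner may not stay in the class

We now show that these bounds cannot be improved. Throughout this section, $C\equiv c\in[0,1/(16m)]$, $V\ge2m$, and $\Phi$ contains the router that never defers. We also assume that $\mathcal X=\mathcal X_0\times[0,1]$ and that the two classes ignore the last coordinate. This coordinate is used only to prove that the product of model errors is necessary.

For $\varepsilon_f\in(0,1]$ and $\varepsilon_0\in[0,1]$, let $\mathcal P(\varepsilon_f,\varepsilon_0)$ be the set of triples $(P,f,\hat\pi_0)$ that satisfy Assumptions 1 and 2 and have $\varepsilon_{f,t}\le\varepsilon_f$ and $\varepsilon_{0,t}\le\varepsilon_0$ for all $t$. A *learner* maps the two fitted models and the data to a system.

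**Theorem 3 (Minimax Regret).** For all such classes and every $n$,

$$\inf_{\text{learners}}\ \sup_{\mathcal P(\varepsilon_f,\varepsilon_0)}\mathbb ER\ \asymp\ \min\bigg\{\varepsilon_f,\ \sqrt{\frac{d_\Pi}N}+\min\Big\{\rho(c),\frac{\varepsilon_f^2}{c}\Big\}+\varepsilon_f\varepsilon_0\bigg\}.$$

This includes the case $d=\infty$, with $\rho=\infty$.

The router rate changes regime at $c\approx\sqrt{d/N}$. Below this cost it is of order $\sqrt{d/N}$, so a positive cost is necessary for the faster rate. Above it, the rate is of order $g(Nc^2)/(Nc)$.

Call a learner *$\alpha$-close* if its output always follows some team in $\Phi\times\Pi$ with probability at least $1-\alpha$ at every $x$. The learner (4) is $\alpha$-close, and HAI-DR is $0$-close.

**Theorem 4 (Price of Staying Close).** For $d<\infty$, every $\alpha$-close learner satisfies

$$\sup_{\mathcal P(1,0)}\mathbb ER\ \gtrsim\ \min\Big\{1,\ \sqrt{\frac dN},\ \frac d{N\alpha c}\Big\}.$$

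For example, let the behavior policy be known, fix $d_\Pi$, $V$ and $c>0$, and let $d\asymp n^{1/3}$. Every learner with output in $\Phi\times\Pi$ has worst-case regret $\Omega(n^{-1/3})$. Our learner with $\alpha=n^{-1/12}$ has regret $O(n^{-1/2})$.

## 5. Practical Managerial Insight

A flexible router can be much cheaper to learn than a flexible AI policy. With accurate fitted models, reaching regret $\epsilon$ within the class requires an effective sample size of order $(d_\Pi+d)/\epsilon^2$. With a stand-in, order $d_\Pi/\epsilon^2+d\log(1/\epsilon)/(\alpha c\epsilon)$ suffices.

This gain requires permission to make some automated decisions outside $\Pi$. Where regulation forbids them, Theorem 4 applies, and Corollary 1(b) describes the gain that remains when deferral is rare.

## 6. Conclusions and Future Work

The known cost of consulting a human can serve as a margin for learning the router. Together with a doubly robust stand-in, it moves the router's complexity to a second-order term, and the resulting rates are minimax optimal.

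Our results have limitations. The stand-in relies on unconfoundedness and need not match a human who has private information. The constants depend on $m$ and have not been optimized. Like (1), our bounds assume that the empirical objective can be maximized. Extensions to hidden confounding and to efficient optimization remain open.

## Appendix: Proofs

We use the following standard facts (van der Vaart and Wellner 1996, Boucheron et al. 2013). The $\sigma_i$ are independent uniform signs.

- **(F1) Haussler.** A class of indicators of VC dimension at most $v_0\ge1$ has an $\epsilon$-cover in any $L_1(Q)$ of log-cardinality at most $Kv_0\log(e/\epsilon)$.
- **(F2) Symmetrization, contraction and chaining.** We have $\mathbb E\sup_F|(P_n-P)F|\le2\mathbb E\sup_F|P_n\sigma F|$. Given the data, $\mathbb E_\sigma\sup_F|P_n\sigma F|$ does not increase if each summand is multiplied by a fixed number in $[-1,1]$. If every $P_nF^2\le s^2$, it is at most $Kn^{-1/2}\int_0^s\sqrt{1+\log\mathcal N(u)}\,du$, where $\mathcal N$ is the $L_2(P_n)$ covering number.
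- **(F3) Talagrand–Bousquet.** If $|F|\le B$ and $PF^2\le s^2$ throughout a countable class, then $Z=\sup_F|(P_n-P)F|$ is at most $2\mathbb EZ+K(s\sqrt{y/n}+By/n)$ with probability at least $1-e^{-y}$.

Applying (F1) with $dQ\propto U^2dP_n$, and then (F2), gives for any square-integrable $U$

$$\mathbb E\sup_{\pi\in\Pi}\big|(P_n-P)\mathbb 1\{\pi=t\}U\big|\le K\sqrt{d_\Pi\,\mathbb EU^2/n}.\tag{5}$$

Assumption 2 gives $V\ge1$, $|\Gamma_t|\le2V$ and $\mathbb E[\Gamma_t^2|X]\le4V$. Summing (5) over $t$ yields $\mathbb E\Delta_n\le K\sqrt{d_\Pi/N}$.

### Proof of Lemma 1

Fix $x$. Put $z_t=\pi_0(t|x)-q_a(t|x)$, $e_t=\pi_0(t|x)-\hat\pi_0(t|x)$ and $u_t=\mu_t(x)-f_t(x)$. First-order optimality of $q_a$ in the feasible direction $z$ gives $\sum_tz_tf_t\le\sum_tz_t(e_t-z_t)/a_t$. Hence

$$\mu_H-\mu_{q_a}=\sum_tz_t(f_t+u_t)\le\sum_t\frac{z_t(e_t+a_tu_t)-z_t^2}{a_t}\le\sum_t\frac{(e_t+a_tu_t)^2}{4a_t}.$$

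The right side is nonnegative, and its mean is at most $\sum_t(\|e_t\|+a_t\|u_t\|)^2/(4a_t)$. The infimum over $a$ is $\sum_t\|e_t\|\|u_t\|$. This is at most $\mathcal E$ because $\|e_t\|\le\varepsilon_{0,t}$. ∎

### Proof of Lemma 2

We first show that

$$\log_2G(ud,uM)\le K\big(g(M)+d\log u\big)\qquad\text{for }u\ge1,\ M\ge d.\tag{6}$$

*Step 1: Random restriction.* Let $\mathcal F$ be a family of subsets of a finite set, of VC dimension at most $d$. Let $A$ retain each point independently with probability $p$, and write $\mathcal F_A=\{S\cap A:S\in\mathcal F\}$. We claim that $\mathbb E|\mathcal F_A|\ge p^d|\mathcal F|$.

We use induction on the ground set, the empty case being trivial. Fix a point $x$, and let

$$\mathcal F^0=\{S\setminus\{x\}:S\in\mathcal F\},\qquad \mathcal F^1=\{S\in\mathcal F:x\notin S,\ S\cup\{x\}\in\mathcal F\}.$$

Then $|\mathcal F|=|\mathcal F^0|+|\mathcal F^1|$, and $\mathcal F^1$ is empty or has VC dimension at most $d-1$. Also $|\mathcal F_A|\ge|\mathcal F^0_A|+\mathbb 1\{x\in A\}|\mathcal F^1_A|$. Taking expectations proves the claim.

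*Step 2: Halving.* Let $6d\le k\le M'$, let $\mathcal F$ attain $G(k,M')$, and take $p=1/16$. A member of $\mathcal F$ retains more than $k/2$ points with probability at most $2^k16^{-k/2}=2^{-k}$. Likewise, $|A|>M'/2$ with probability at most $2^{-M'}\le2^{-k}$. Therefore

$$16^{-d}|\mathcal F|\le G(k/2,M'/2)+2^{1-k}|\mathcal F|,$$

and so $G(k,M')\le2^{5d}G(k/2,M'/2)$. Iterating gives $G(ud,uM)\le u^{5d}G(6d,6M)$.

*Step 3: Constant factors.* Splitting the ground set into 12 blocks of at most $M$ points gives $G(6d,6M)\le G(6d,M)^{12}$. Next, color a ground set at random with six colors. A set of at most $6d$ points has at most $d$ points of each color with probability at least $6^{-6d}$. Thus $G(6d,M)\le6^{6d}G(d,M)^6$. Since $g(M)\ge d$, (6) follows.

*Step 4: Packing.* Consider $e^h$ routers with $Q\phi\le r$ and pairwise distances above $\epsilon r$. We may assume $h\ge d$. Draw $\ell=\lceil3h/(\epsilon r)\rceil\le4h/(\epsilon r)$ points from $Q$.

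The probability that some two routers agree on all the points is at most $\frac12e^{2h-3h}<\frac12$. With probability at least $\frac12$, the routers defer at most $2\ell r$ of the points on average. Hence, for some sample, the routers are all distinct and at least half of them defer at most $4\ell r\le16h/\epsilon$ points.

It follows that $e^h/2\le G(ud,ud/r)$ with $u=16h/(\epsilon d)$. By (6),

$$h\le K\big(g(d/r)+d\log(1/\epsilon)+d\log(h/d)\big).$$

The last term is absorbed using $Kd\log(h/d)\le h/2+K'd$. A maximal packing is then the required cover. ∎

### Proof of Lemma 3

*Step 1: A local bound.* Let $|U|\le V$ and $\mathbb E[U^2|X]\le V$. Let $\mathcal B$ be a class of indicators on $\mathcal X$ that contains the constant 1 and has VC dimension at most $Kd_\Pi$. For $r\in(0,1]$, put $h(r)=g(d/r)+d_\Pi$ and

$$\mathcal R=\mathbb E\sup_{P\phi\le r,\ B\in\mathcal B}|P_n\sigma\phi BU|.$$

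Define a random measure by $\nu(\psi)=P_n(U^2\psi)/V$, and let $\hat r=\max\{r\nu(1),\sup_{P\phi\le r}\nu(\phi)\}$. Condition on the data. If $\nu(1)=0$, the process vanishes. Otherwise put $Q=\nu/\nu(1)$ and $r'=\hat r/\nu(1)\in[r,1]$.

Cover the routers at radius $\epsilon r'$ using Lemma 2. For each center $\phi'$ of positive mass, cover $\mathcal B$ at radius $\epsilon$ under $Q(\cdot\mid\phi'=1)$ using (F1). Since $|\phi B-\phi'B'|\le|\phi-\phi'|+\phi'|B-B'|$, this covers the functions $\phi BU$ in $L_2(P_n)$ at radius $\sqrt{2\epsilon V\hat r}$. Since $g(d/r')\le g(d/r)$, the cover has log-cardinality at most $Kh(r)\log(e/\epsilon)$.

These functions have norm at most $\sqrt{V\hat r}$. Chaining and Jensen's inequality give $\mathcal R\le K\sqrt{h(r)\,\mathbb E\hat r/N}$. Symmetrization, followed by contraction with the multipliers $U_i/V$, gives $\mathbb E\hat r\le2r+2\mathcal R$. Solving these two inequalities yields

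$$\mathcal R\le K\big(\sqrt{rh(r)/N}+h(r)/N\big).\tag{7}$$

*Step 2: The team score.* Write

$$W_{\pi,a}=\big[(1-\alpha)(Y-C)-\lambda\big]-\sum_t\mathbb 1\{\pi=t\}\Gamma_t+\alpha\sum_t\int_0^1\mathbb 1\{q_a(t|X)\ge s\}\Gamma_t\,ds.$$

By the Tarski–Seidenberg theorem, the condition $q_a(t|x)\ge s$ is a Boolean combination of polynomial inequalities in $(a,s,f(x),\hat\pi_0(\cdot|x))$, whose number and degrees depend only on $m$. These sets therefore have VC dimension at most $K$ (van der Vaart and Wellner 1996, Section 2.6).

Thus (7) applies to each term, with $U$ equal to half of its multiplier. Moreover, $|\phi W_{\pi,a}|\le KV$ and $P(\phi W_{\pi,a})^2\le KVP\phi$. Let $Z(r)$ be the supremum of $|(P_n-P)\phi W_{\pi,a}|$ over $P\phi\le r$ and all $\pi,a$. By (F3), with probability at least $1-e^{-y}$,

$$Z(r)\le K\Big(\sqrt{\frac{r(h(r)+y)}N}+\frac{h(r)+y}N\Big).\tag{8}$$

This also holds for $r>1$, where $Z(r)=Z(1)$ and $h(r)=h(1)=d+d_\Pi$. Taking $r=1$ and $y=\log(1/\delta)$ proves the lemma when the first term attains the minimum in $\rho_v(\lambda)$.

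*Step 3: Peeling.* Otherwise $\lambda>0$. Put $D=g(N\lambda^2)+v$ and $r_j=2^jD/(N\lambda^2)$ for $j\ge0$. Since $D\ge d$, we have $g(d/r_j)\le g(N\lambda^2)$. Apply (8) at each $r_j$ with $y=\log(1/\delta)+j+1$. With probability at least $1-\delta$, for all $j$,

$$Z(r_j)\le K(j+2)2^{j/2}\lambda r_0\le2^{j-1}\lambda r_0+K'\lambda r_0.$$

Given $\phi$, take the least $j$ with $P\phi\le r_j$. Then $2^{j-1}r_0\le P\phi+r_0$. Since $\lambda r_0=D/(N\lambda)$, the lemma follows. ∎

### Proof of Theorem 1

If $d+v>N$, then $\rho_v(\lambda)\ge1$ and the claim is trivial for $K\ge3$. Otherwise, work on the event of Lemma 3. Let $D_\pi=(P_n-P)\Gamma_\pi$ and $\zeta=K\rho_v(\lambda)+\mathcal E$.

Each $\Gamma_t$ enters (4) with a weight in $[0,1]$ that depends only on $X$. By (2) and the Cauchy–Schwarz inequality, the mean of (4) is within $\mathcal E$ of $\theta_\alpha-\lambda P\phi$. Hence, for all $\phi,\pi,a$,

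$$\theta_\alpha(\phi,\pi,a)-2\lambda P\phi-\zeta\ \le\ \hat\theta_{\alpha,\lambda}(\phi,\pi,a)-D_\pi\ \le\ \theta_\alpha(\phi,\pi,a)+\zeta.$$

Apply the right inequality to the learned system and the left one to a competitor. This gives

$$\theta_\alpha(\hat\phi,\hat\pi,\hat a)\ge\theta_\alpha(\phi,\pi,a)-2\lambda P\phi-\Delta_n-2\zeta-1/n.$$

By (3) and Lemma 1, $\sup_a\theta_\alpha(\phi,\pi,a)\ge\theta(\phi,\pi)+\alpha\mathbb E[\phi C]-\mathcal E$. Finally, $1/n\le\rho_v(\lambda)$. ∎

### Proof of Corollary 1

(a) We have $2\lambda-\alpha C\le0$ and $\rho_v(\alpha c/2)\le2\rho_v(\alpha c)$, which gives the first bound. Considering $v\le d$ and $v>d$ separately shows that $\rho_v\le2\rho+\sqrt{2v/N}$. The learner does not depend on $\delta$, so integrating the tail of $R-\Delta_n$ gives the second bound.

(b) Here $N\lambda^2\le h/b$, so $g(N\lambda^2)\le d\log_2(eh/(bd))\le Kh$. Thus $\rho_v(\lambda)+2\lambda b\le K(\sqrt{bh/N}+h/N)$. ∎

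### Proof of Theorem 2

Let $u=\max_t|f_t-\mu_t|$. Where $\pi^\dagger$ keeps the action of $\pi$, we have $\mu_H-C-\mu_\pi\le2u-c/2$. Where it switches, we have $\mu_\pi-\mu_{\pi^\dagger}\le2u-c/2$ and $\mu_H-C-\mu_{\pi^\dagger}\le2u-c$. In both cases,

$$\max\{\mu_\pi,\mu_H-C\}-\mu_{\pi^\dagger}\le(2u-c/2)_+\le2u^2/c.$$

So $\theta(\phi,\pi)\le\mathbb E\mu_{\pi^\dagger}+\frac2c\sum_t\varepsilon_{f,t}^2$ for every measurable $\phi$.

Next, $\Gamma_{\pi^\dagger}=\sum_t\mathbb 1\{\pi=t\}\Gamma_{t^\dagger}$, where $t^\dagger$ is the modification of the constant policy $t$. By (2) and (5), the empirical maximizer is within $K\sqrt{d_\Pi/N}+2\mathcal E$ of $\sup_\pi\mathbb E\mu_{\pi^\dagger}$ in expectation. ∎

### Proof of Theorem 3

The greedy policy $t^f$ has regret at most $2m\varepsilon_f$. The upper bound follows by choosing among this policy, Corollary 1(a) with $\alpha=1$, and Theorem 2, whichever has the smallest guarantee.

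For the lower bound, it suffices to establish each of the three rates

$$\min\{\varepsilon_f,\sqrt{d_\Pi/N}\},\qquad\varepsilon_f\varepsilon_0,\qquad\min\{\varepsilon_f,\rho(c),\varepsilon_f^2/c\}.$$

We may assume $d<\infty$. The infinite case follows by passing to finite subclasses of growing VC dimension that contain the zero router.

All rewards below are Bernoulli. Put $\eta=2/V\le1/m$. To *make $t$ rare* at $x$ means to give $t$ propensity $\eta$, to split the remaining propensity equally, and to give every other treatment mean reward $1/2$. Unless stated otherwise, $\hat\pi_0=\pi_0$, so Assumption 2 holds.

For $\gamma\le1/4$, the Kullback–Leibler divergence between the Bernoulli laws with means $1/2\pm\gamma$ is at most $22\gamma^2$. Switching between these means, for one treatment of propensity $\eta$ on a set of mass $r$, therefore changes the law of the sample by

$$\mathrm{KL}\le44Nr\gamma^2.\tag{9}$$

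*Step 1: The policy term.* Let $X$ be uniform on $d_\Pi$ points $x_i$ shattered by the sets $\{\pi=t\}$. Make $t$ rare. Set $f\equiv1/2$ and $\mu_t(x_i)=1/2+\gamma\sigma_i$, with random signs $\sigma_i$ and $\gamma=\frac1{10}\min\{\varepsilon_f,\sqrt{d_\Pi/N}\}$. The best policy in $\Pi$ earns $1/2+\gamma/2$ on average.

Let $\psi_i$ be the probability that the learned system leads to treatment $t$ at $x_i$, directly or through the human. By (9) and Pinsker's inequality, flipping $\sigma_i$ moves the law of the sample by at most $1/2$ in total variation. Hence $\mathbb E\psi_i\sigma_i\le1/4$, and the average regret is at least $\gamma/4$.

*Step 2: The product term.* Take $\pi_1,\pi_2\in\Pi$ and $x_0\in\mathcal X_0$ with $t=\pi_1(x_0)\ne\pi_2(x_0)$. Let $X$ be uniform on the $J$ points $(x_0,j/J)$. Let $f\equiv1/2$, and let $\hat\pi_0$ be the propensities that make $t$ rare. Put $\beta=\varepsilon_0/2$ and $\gamma=\varepsilon_f/4$. For independent random signs $\tau,\sigma_1,\dots,\sigma_J$, set

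$$\pi_0(t|j)=\eta(1+\beta\sigma_j),\qquad\mu_t(j)=\tfrac12+\tau\gamma(\sigma_j-\beta).$$

The other treatments share the remaining propensity equally and have mean $1/2$. Every such triple lies in $\mathcal P(\varepsilon_f,\varepsilon_0)$.

Since $\mathbb E[(1+\beta\sigma_j)(\sigma_j-\beta)]=0$, the law of one observation at $j$, averaged over $\sigma_j$, does not depend on $\tau$. So, given that the $n$ covariates are distinct, $\tau$ is independent of the data and the signs at unobserved points jointly. The learner then earns at most $1/2$ on average at each unobserved point. Its overall average reward is at most $1/2+(n+n^2)/J$.

Using $\pi_1$ when $\tau=-1$ and $\pi_2$ otherwise earns $1/2+\gamma\beta/2$ on average. Letting $J\to\infty$ gives the lower bound $\varepsilon_f\varepsilon_0/16$.

*Step 3: A family of sparse routers.* If $d\le2^{81}$, then $\rho(c)\lesssim N^{-1/2}$ and Step 1 already gives the third rate. Assume $d>2^{81}$, and fix $M\ge d$.

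We construct disjoint sets $A_1,\dots,A_k$ of a common size $s$, a further point $x_0$, and a family $\mathcal F\subseteq A_1\times\dots\times A_k$. Each member of $\mathcal F$, viewed as a set, will be exactly the set that some router defers within $\{x_0\}\cup\bigcup_jA_j$. With $L=\lfloor\log_2|\mathcal F|\rfloor$, we will have

$$L\ge80k,\qquad L\gtrsim g(M),\qquad Ls\le80M.\tag{10}$$

Write $g=g(M)$. If $g\le1000d$, choose the points from a shattered set, with $s=2^{80}$ and $k=\lfloor(d-1)/s\rfloor$, and let $\mathcal F$ be the whole product. Then $L=80k$, and (10) holds.

If $g>1000d$, take $M_0\le M$ points carrying $2^g$ deferral sets of size at most $d$. Necessarily $g\le M_0$. At least $2^{g-d}$ of these sets have a common size $k\in[1,d]$. Choose $k$ disjoint subsets of size $s=\lceil M_0/g\rceil\le2M_0/g$ uniformly at random. Since $ks<M_0$, a point is left over to serve as $x_0$.

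A given $k$-set meets each $A_j$ exactly once with probability

$$s^k\Big/\binom{M_0}k\ge\Big(\frac k{eg}\Big)^k\ge\Big(\frac d{eg}\Big)^d.$$

Some choice therefore gives $\log_2|\mathcal F|\ge g-d\log_2(2eg/d)\ge0.98g$. Thus $g/2\le L\le g$, and (10) holds.

*Step 4: Weights that make the family hard to guess.* For $S=(S_1,\dots,S_k)\in\mathcal F$, let $n_j(S)$ count the members of $\mathcal F$ that share its first $j$ coordinates. The integers $\ell_j=\lfloor\log_2n_j(S)\rfloor$ are nonincreasing from $\ell_0=L$ to $\ell_k=0$. There are at most $\binom{L+k}k$ such sequences. Let $\mathcal F'$ consist of the members with the most common sequence, and put $w_j=\ell_{j-1}-\ell_j$. Then $\sum_jw_j=L$.

Fix $y\in\prod_jA_j$ and $I\subseteq\{1,\dots,k\}$. Draw $S$ uniformly from $\mathcal F$, one coordinate at a time. At a step $j\in I$, the conditional probability of choosing $y_j$ while continuing to follow the selected sequence is either zero or $n_j/n_{j-1}\le2^{1-w_j}$. Therefore

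$$\Pr\big(S\in\mathcal F',\ S_j=y_j\text{ for all }j\in I\big)\le\prod_{j\in I}2^{1-w_j}.$$

From now on, let $S$ be uniform on $\mathcal F'$. Summing over $I$ and using $L\ge80k$ gives

$$\mathbb E\,2^{\sum_jw_j\mathbb 1\{S_j=y_j\}}\le3^k\binom{L+k}k\le\big(3e(1+L/k)\big)^k\le2^{L/8}.$$

Let $\hat S$ be any guess whose mutual information with $S$ is $\mathcal I$. The Donsker–Varadhan inequality, applied to the joint law of $(S,\hat S)$ and the product of its marginals, yields

$$\mathbb E\sum_jw_j\mathbb 1\{\hat S_j=S_j\}\le\frac{\mathcal I}{\log2}+\frac L8.\tag{11}$$

*Step 5: The router term.* Set

$$\gamma=\max\Big\{8c,\ \tfrac14\min\{\varepsilon_f,\sqrt{d/N}\}\Big\}\le\tfrac14,\qquad M=\max\{d,N\gamma^2\},\qquad r=\min\Big\{\frac L{510M},\frac{\varepsilon_f^2}{4\gamma^2}\Big\}.$$

Give each point of $A_j$ mass $rw_j/L$. By (10), these masses total $rs\le1$. Give the remaining mass to $x_0$. Every $S\in\mathcal F'$ then has mass $r$.

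Fix $\pi_1\in\Pi$, and make $\pi_1(x)$ rare at every $x$. Its mean reward is $1/2-\gamma$ on $S$ and $1/2+\gamma$ elsewhere. Let $f$ be the mean reward function corresponding to $S=\emptyset$. Its error is at most $2\gamma\sqrt r\le\varepsilon_f$.

We measure gains relative to $\pi_1$ acting alone. The team that defers exactly on $S$ gains $r((1-\eta)\gamma-c)\ge3r\gamma/8$.

Let $p_x$ be the posterior probability that $x\in S$. Replacing $\pi_1(x)$ by another treatment has posterior mean gain $\gamma(2p_x-1)$. Calling the human is a known randomization between treatments, with an added cost. In each $A_j$, at most one point has $p_x>1/2$, and $2p_x-1\le p_x$. The learner's average gain is therefore at most

$$\frac{r\gamma}L\,\mathbb E\sum_jw_j\mathbb 1\{\hat S_j=S_j\},$$

where $\hat S_j$ is the posterior mode of $S_j$.

Comparing with the law for $S=\emptyset$ in (9) gives $\mathcal I\le44Nr\gamma^2\le(L\log2)/8$. By (11), the learner gains at most $r\gamma/4$. Its average regret is thus at least

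$$\frac{r\gamma}8\gtrsim\min\Big\{\frac{\gamma g(M)}M,\frac{\varepsilon_f^2}\gamma\Big\}.$$

The second term is at least $\min\{\varepsilon_f^2/(8c),4\varepsilon_f\}$. If $N\gamma^2\le d$, the first term equals $\gamma\ge\frac14\min\{\varepsilon_f,\rho(c)\}$. Otherwise $\gamma=8c$, and it equals $g(64Nc^2)/(8Nc)\ge\rho(c)/8$. This proves the third rate. ∎

### Proof of Theorem 4

Let $K_0$ be a large constant depending only on $m$. If $d\le K_0d_\Pi$ or $\alpha>1/(128m)$, the claim follows from Theorem 3 and $g\ge d$. Assume that neither holds. Let $x_0,\dots,x_k$ be shattered by $\Phi$, where $k=d-1$.

By Sauer's lemma, $\Pi$ has at most $(ek/d_\Pi)^{md_\Pi}<e^{k/8}$ patterns on $x_1,\dots,x_k$. By Hoeffding's inequality, independent uniform labels $t_i\in\{0,1\}$ match a given pattern in at least $3k/4$ places with probability at most $e^{-k/8}$. We can therefore fix labels such that every $\pi\in\Pi$ has $\pi(x_i)\ne t_i$ for at least $k/4$ indices.

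Put $\eta=2/V$ and $p=1-(m-1)\eta\ge1/m$, and set

$$\gamma=\max\Big\{64m^2\alpha c,\ \tfrac14\min\{1,\sqrt{d/N}\}\Big\}\le\tfrac14,\qquad r=\min\Big\{1,\frac k{1408mN\gamma^2}\Big\}.$$

The point $x_0$ has mass $1-r$, uniform propensities, and all means equal to $1/2$. Each other point $x_i$ has mass $r/k$. There, treatment $t_i$ has propensity $p$ and mean $1/2+c/p$. Every other treatment has propensity $\eta$ and mean $1/2+\gamma\sigma_i$, with random signs $\sigma_i$. Take $f\equiv1/2$ and $\hat\pi_0=\pi_0$.

The human's net reward at $x_i$ is $1/2+(1-p)\gamma\sigma_i$. Assigning any $t\ne t_i$ therefore exceeds it by $p\gamma\sigma_i$.

Let $(\hat\phi,\hat\pi)$ be the team that the learned system follows, and put $\hat\sigma_i=(1-2\hat\phi(x_i))\mathbb 1\{\hat\pi(x_i)\ne t_i\}$. By (9), flipping $\sigma_i$ has divergence at most $44mNr\gamma^2/k\le1/32$. Pinsker's inequality gives $\mathbb E\hat\sigma_i\sigma_i\le1/8$.

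Because the points are shattered, $\Phi$ contains a router that is pointwise optimal for $\hat\pi$. No system beats the resulting team at $x_0$. On the other points, that team exceeds $(\hat\phi,\hat\pi)$ on average by at least

$$\frac{rp\gamma}{2k}\Big(\frac k4-\sum_i\mathbb E\hat\sigma_i\sigma_i\Big)\ge\frac{r\gamma}{16m}.$$

At these points, the net rewards of any two options differ by at most $2\gamma+mc$. Departures from $(\hat\phi,\hat\pi)$ thus recover at most $\alpha r(2\gamma+mc)\le r\gamma/(32m)$. The average regret is at least

$$\frac{r\gamma}{32m}\gtrsim\min\Big\{\gamma,\frac d{N\gamma}\Big\}\gtrsim\min\Big\{1,\sqrt{\frac dN},\frac d{N\alpha c}\Big\}.\qquad∎$$
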